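# Optimal Separation for Exact Recovery in Multiple Instance Learning with Consecutive Positives

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the task of locating a short signature in each of $n$ weakly labeled sequences. Each sequence has $T$ instances in $\mathbb R^d$, and the mean of $k$ consecutive instances is shifted by an unknown vector $\Delta$. Dennis, Pabbaraju, Simhadri and Jain [1] stated an exact recovery guarantee that needs $n\gtrsim dT/k^2$ and at least $\|\Delta\|\gtrsim(\gamma^2+1)\log(nT)$, where $\gamma$ bounds the perturbation of a positive instance. We show that in their setting the optimal separation for failure probability $\delta$ is of order $\gamma+\sqrt L$, where $L=\log(n/\delta)+(\log T)/k$. It is attained in polynomial time and without their sample size requirement. When the positives also carry sub-Gaussian noise, the optimal squared separation is of order $\gamma^2+L+\sqrt{dL/(nk)}$. For Gaussian noise we determine the threshold with its exact constant, for arbitrary growth of $T$, $k$ and $d$. Finally, a lower bound for low-degree polynomials matches, up to logarithmic factors, the extra separation used by our polynomial-time method.

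## 1 Introduction

**Locating signatures from bag labels**: A recording labeled with a keyword usually contains that keyword only briefly. Multiple instance learning (MIL) treats the recording as a bag of $T$ instances, of which an unknown run of $k$ is positive. Given $n$ positive and $n$ negative bags, we want to find all the runs exactly.

**The existing guarantee**: Dennis et al. [1] alternate between fitting a least squares classifier and selecting the best window of each bag. Let $\mu^\pm$ be the class means and $\Delta=\mu^+-\mu^-$. Their Theorem 3.1 asserts exact recovery with probability $1-30/n^{20}$ when
$$n\ge C_\psi^2\,dT/k^2,\qquad \|\Delta\|^2\ge400C_\psi(\gamma^2+1)(\|\mu^+\|+\|\mu^-\|)\log(nT).\tag{1.1}$$
Here $C_\psi$ depends on the sub-Gaussian norm of the background noise, and each positive lies within $\gamma$ of $\mu^+$.

**Limitations of the guarantee**: Condition (1.1) depends on the choice of origin, and it forces $\|\Delta\|\gtrsim(\gamma^2+1)\log(nT)$. If the positives carry standard Gaussian noise, then $\gamma\gtrsim\sqrt d$ and the requirement becomes $\|\Delta\|\gtrsim d\log(nT)$. Moreover, the iteration can fail under (1.1) when the means are collinear (Proposition 4.3). We therefore use different algorithms.

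**Our results**: The table gives the requirement on $R=\|\Delta\|$ at unit noise level.

| Setting | Requirement | Optimality |
|---|---|---|
| Bounded positives, as in [1] | $R^2\gtrsim\gamma^2+L$, in polynomial time | Necessary |
| Noisy positives | $R^2\gtrsim\gamma^2+L+\sqrt{dL/(nk)}$ | Necessary |
| Noisy positives, polynomial time | Add $k^{-1}\sqrt{d\min\{T/(nk),\log(nT/\delta)\}}$ | Necessary for low-degree polynomials, up to logarithms |
| Gaussian noise, $\gamma=0$, $n\to\infty$ | Two explicit conditions (Theorem 3.3) | Exact constants |

In the sample size regime of (1.1), the exact Gaussian threshold is attained in polynomial time.

### 1.1 Related Work

**MIL**: The closest work is [1], and we know of no later improvement of its theorem. Sabato and Tishby [2] study bag-level learnability. Levien [3] studies EM-type iterations in a different, query-value model.

**High-dimensional mixtures**: The effective signal-to-noise ratio $\lambda$ of Section 3.3 comes from the clustering literature [4, 5, 6, 7]. The strongest applicable sharp result we know is that of J. Chen and Yang [7, Theorem 3]. On our Gaussian data it needs $\lambda\ge(8+\varepsilon)\log(2nT)$ and $T/k\lesssim\log(nT)$. In that range the bag structure lowers the threshold to $4\log n$, and our theorem places no restriction on $T/k$. Our spectral step adapts the idea of discarding the diagonal of a Gram matrix [5]. Even, Giraud and Verzelen [8] give statistical and low-degree limits for many balanced clusters.

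**Alignment and hidden communities**: Gao and Zhang [9] analyze iterative recovery of cyclic shifts. Xie and Huo [10] find the critical window for a fixed group and dimension $O(n)$. Hajek, Wu and Xu [11] characterize recovery of a hidden community by a global and a local condition, with known distributions. We follow their plan of refining an almost correct estimate on withheld data. First-moment analysis of exhaustive search with unknown means appears in [12]. We also use the cumulant bound of Schramm and Wein [13] and Gallager's refinement of the union bound [14].

## 2 Problem Formulation and Notation

Let $1\le k<T$. A *window* is a set of $k$ consecutive indices in $[T]$. A *configuration* $S$ selects one window in each positive bag, and we view it as a set of $nk$ instances. The true configuration $S_*$ consists of the *runs* $I_1,\dots,I_n$. All other instances are *background*. We observe
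$$x^P_{i,\tau}=\mu^-+\mathbf 1\{\tau\in I_i\}\Delta+h_{i,\tau}+g^P_{i,\tau},\qquad x^N_{i,\tau}=\mu^-+g^N_{i,\tau},\qquad\|h_{i,\tau}\|\le\gamma,$$
where $\mu^-$ and $\Delta$ are unknown. A random vector or matrix $G$ is *$\sigma$-sub-Gaussian* if $\mathbb Ee^{\langle U,G\rangle}\le e^{\sigma^2\|U\|_F^2/2}$ for all $U$.

**Model I (bounded positives)**: The noise $g$ is zero on $S_*$. The background noise vectors are independent and $\sigma$-sub-Gaussian. The vectors $h_{i,\tau}$ are arbitrary and may depend on the noise. We assume that the negative bags are independent of the positive bags, or else that $d\le nT$.

This contains the setting of [1]. Its condition $\|\sum_Sh_{i,\tau}\|\le\gamma|S|$ for all index sets $S$ is equivalent to $\|h_{i,\tau}\|\le\gamma$. We allow the perturbations on the runs alone or on whole positive bags. Also, (1.1) with $C_\psi\ge1$ implies $d\le nT$.

**Model II (noisy positives)**: The background noise vectors are i.i.d. and $\sigma$-sub-Gaussian, with unknown covariance. The noise on each run is any $\sigma$-sub-Gaussian $d\times k$ matrix, so it may be dependent over time. These matrices are independent of one another and of the background. The $h_{i,\tau}$ are deterministic and vanish off $S_*$. The *Gaussian model* is the case of i.i.d. $\mathcal N(0,I_d)$ noise on all instances and $h=0$.

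Throughout, $0<\delta\le1/4$ and
$$R=\|\Delta\|,\qquad L=\log(n/\delta)+\frac{\log T}k,\qquad\text{so that }kL\ge\log(nT/\delta).$$
The mean of the instances in the negative bags is $\hat\mu$. The letters $c,C$ and the symbols $\lesssim,\gtrsim,\asymp$ refer to absolute constants. For matrices, $\|\cdot\|$ is the operator norm.

## 3 Method

We treat bounded positives first and noisy positives next. We then refine the second method to reach the exact Gaussian threshold. None of the algorithms needs $\gamma$, $\sigma$ or $R$ as input. The proofs are in the supplement.

### 3.1 Bounded Positives

In Model I, every positive instance is close to a whole window in every positive bag, and far from the negative mean. Algorithm 1 searches one bag for such an instance.

> **Algorithm 1** Anchor search
> 1. For each instance $v$ of the first positive bag, compute $r(v)=\max_i\min_J\max_{\tau\in J}\|x^P_{i,\tau}-v\|$, where $J$ ranges over windows.
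> 2. Let $\hat v$ maximize $\|v-\hat\mu\|^2-64\,r(v)^2$.
> 3. In each positive bag $i$, output a window $J$ minimizing $\max_{\tau\in J}\|x^P_{i,\tau}-\hat v\|$.

#### 3.1.1 Analysis

**Theorem 3.1.** *In Model I, let $n\ge2$ and $R^2\ge C(\gamma^2+\sigma^2L)$. Then Algorithm 1 returns $S_*$ with probability at least $1-\delta$, in time $O(nT^2(d+k))$.*

**Remark 1**: Take $\delta=n^{-20}$, as in [1]. The required separation falls from at least $(\gamma^2+1)\log(nT)$ to $\gamma+\sqrt{\log n+(\log T)/k}$. Isotropy and the norms of the means play no role. With independent negative bags, two positive bags suffice in every dimension.

### 3.2 Noisy Positives

In Model II, two positives can be at distance of order $\sigma\sqrt d$. We therefore pool many bags to learn a direction. Put $y_i(J)=\sum_{\tau\in J}(x^P_{i,\tau}-x^N_{i,\tau})$ and $m=\lfloor n/4\rfloor$.

> **Algorithm 2** Learn a direction, then scan
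> 1. Split $[n]$ into two halves, each of size at least $2m$.
> 2. For each half, number $2m$ of its indices $1,\dots,2m$ and compute $w$ from them by one of the routines below.
> 3. For each $i$ in the other half, output a window maximizing $|\langle w,y_i(J)\rangle|$.

**Search($b$), for $b\in\{1,m\}$**: Divide the indices into groups of size $2b$. In each group, choose windows $J_i$ that maximize the inner product between $\sum y_i(J_i)$ over the first $b$ indices and the same sum over the last $b$. Return $w=\sum_{i\le2m}y_i(J_i)$.

**Spectral**: Cut each bag into $\lceil T/k\rceil$ blocks of length $k$, the last possibly shorter, and let $N=m\lceil T/k\rceil$. Let $P_1,P_2\in\mathbb R^{d\times N}$ contain the block sums, divided by $\sqrt k$, of positive bags $1,\dots,m$ and $m+1,\dots,2m$. Define $Q_1,Q_2$ likewise from the negative bags. Put $Y_j=P_j-Q_j$ for $j=1,2$, and $Y_0=Q_2-Q_1$.

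- If $d>N$, return $w=Y_1u$, where $u$ is a top left singular vector of $Y_1^\top Y_2$.
- If $d\le N$, return a unit eigenvector of $Y_1Y_1^\top-Y_0Y_0^\top$ for its largest eigenvalue.

#### 3.2.1 Analysis

**Theorem 3.2.** *In Model II, let $n\ge4$ and*
$$R^2\ge C\Big[\gamma^2+\sigma^2\Big(L+\sqrt{\tfrac{dL}{nk}}+E\Big)\Big].\tag{3.2.1}$$
*Algorithm 2 returns $S_*$ with probability at least $1-\delta$ in each of the following cases.*

*(a) $E=0$ and the routine is Search($m$).*

*(b) $E=k^{-1}\sqrt{d\min\{T/(nk),\log(nT/\delta)\}}$, and the routine is Spectral if $T/(nk)\le\log(nT/\delta)$ and Search(1) otherwise. This version runs in polynomial time.*

**Remark 2**: At separation $R^2\asymp\gamma^2+\sigma^2L$, part (a) needs only $n\gtrsim d/(kL)$. Part (b) needs only $n\gtrsim d/(kL)+dT/(k^3L^2)$. Both improve on $dT/k^2$.

### 3.3 The Sharp Gaussian Threshold

Splitting the sample and subtracting paired bags each cost a constant factor. Algorithm 3 removes both losses.

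> **Algorithm 3** Leave-one-out refinement. For each $i$:
> 1. Set aside the $i$-th positive bag and the $i$-th negative bag.
> 2. Compute a configuration $\hat S$ from the remaining bags. The *exhaustive* version maximizes $\|\sum_{(j,\tau)\in S}(x^P_{j,\tau}-\hat\mu)\|$. The *fast* version runs Algorithm 2 with Spectral.
> 3. Let $w$ be the mean of the instances in $\hat S$ minus the mean of all other remaining instances.
> 4. Output a window $J$ maximizing $\sum_{\tau\in J}\langle w,x^P_{i,\tau}\rangle$.

#### 3.3.1 Analysis

Define
$$M=nk\Big(1-\frac k{2T}\Big),\qquad\lambda=\frac{R^4}{R^2+d/M},\qquad\Phi(B)=B-d\log\Big(1+\frac Bd\Big),$$
$$\Lambda=\max\Big\{4\log n,\frac\Psi k\Big\},\qquad\Psi=\begin{cases}4\log(nT),&T\le n,\\2(\sqrt{\log n}+\sqrt{\log T})^2,&T>n.\end{cases}$$

**Theorem 3.3.** *In the Gaussian model, let $n\to\infty$, let $T,k,d,R$ depend arbitrarily on $n$, and fix $\varepsilon\in(0,1)$. Consider the worst-case failure probability over $S_*$, $\mu^-$ and $\|\Delta\|\ge R$.*

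*(a) It tends to zero for the exhaustive version of Algorithm 3 if*
$$\lambda\ge(1+\varepsilon)\Lambda\qquad\text{and}\qquad\Phi(MR^2)\ge(2+\varepsilon)\,n\log T.$$
*If also $(d+\log(nk))T=o(nk^3R^4)$, it tends to zero for the fast version.*

*(b) It stays bounded away from zero for every estimator if $\lambda\le(1-\varepsilon)\Lambda$ or $\Phi(MR^2)\le(2-\varepsilon)\,n\log T$.*

**Remark 3**: The first condition lets us place each run once the others are known. The second lets us find most runs to begin with. The second can be the stronger one. For $k=1$ and $d\gg nR^2$ its threshold is $\lambda\sim4\log T$, which exceeds $\Lambda$ when $T>n^{3+2\sqrt2}$.

**Remark 4**: Since $R^2\ge4\log n$ in part (a), the extra hypothesis of the fast version holds whenever $n\gtrsim dT/k^2$.

## 4 Lower Bounds

Theorems 3.1 and 3.2(a) are optimal up to absolute constants, in all parameters at once.

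**Theorem 4.1.** *Let $\delta\le2^{-8}$. Suppose an estimator returns $S_*$ with probability at least $1-\delta$ on every instance of a model with $\|\Delta\|\ge R$.*

*(a) For Model I, $R^2\ge c(\gamma^2+\sigma^2L)$. This holds even if the background noise is i.i.d. with covariance proportional to the identity.*

*(b) For Model II, $R^2\ge c\big[\gamma^2+\sigma^2\big(L+\sqrt{dL/(nk)}\big)\big]$. This holds even if all noise is i.i.d. $\mathcal N(0,\sigma^2I_d)$ and $\mu^-=0$.*

The next result concerns the term $E$. Take the Gaussian model with $\mu^-=0$ and $\Delta$ uniform on $\{\pm R/\sqrt d\}^d$. Draw the runs independently and uniformly from the first $q=\lfloor T/k\rfloor\ge2$ blocks. Let $z$ indicate that $I_1$ is the first block.

**Theorem 4.2.** *Let $n\le qd$ and $0<\varepsilon\le1/2$. If*
$$R^2\le\varepsilon(D+1)^{-5}\,k^{-1}\sqrt{d\min\{q/n,1\}},$$
*then every polynomial $f$ of degree at most $D$ in the data satisfies $\mathbb E(f-z)^2\ge(1-2\varepsilon^2)\operatorname{Var}(z)$.*

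For polylogarithmic $D$ this matches $E$ up to logarithmic factors. In the excluded range $n>qd$ we have $E\lesssim L$, so Theorem 3.2(b) is already statistically optimal. Theorem 4.2 is a statement about polynomials and does not rule out all polynomial-time algorithms.

Finally, we return to iteration (3.1.2) of [1]. It fits a weighted least squares classifier without an intercept. The labels are $-1$ on the negative bags and $+1$ on the current selection, which initially consists of all instances of the positive bags. It then selects the highest-scoring window in each positive bag.

**Proposition 4.3.** *For $d=2$, any $T>k$, all large $n$ and any prescribed number of rounds, there is an instance satisfying the hypotheses of [1, Theorem 3.1] on which this iteration returns $S_*$ with probability at most $2^{1-n}$.*

## 5 Conclusion

We determined the separation needed to recover consecutive positives from bag labels. The answer holds up to constants for sub-Gaussian noise with bounded perturbations, and with the exact constant for Gaussian noise. It remains open whether the logarithmic gap between Theorems 3.2(b) and 4.2 can be closed, and whether similar guarantees hold when the features are learned by a recurrent network.

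---

# Supplementary Material

## A Proof of Theorem 3.1

The algorithm is translation invariant, so let $\mu^-=0$. For large $C$ we have $\gamma\le R/100$. We use three events, each of which fails with probability at most $\delta/3$.

*Event 1: $|\langle v,\hat\mu\rangle|\le R\|v\|/100$ for every $v$ in the first positive bag.* If the negative bags are independent of the positive bags, this fails with probability at most $2Te^{-cnTR^2/\sigma^2}$. If instead $d\le nT$, Lemma B.1(a) gives $\|\hat\mu\|\lesssim\sigma\sqrt{1+\log(3/\delta)}$, so $\|\hat\mu\|\le R/100$.

*Event 2: for every nonzero $a\in\{\Delta,g^P_{1,1},\dots,g^P_{1,T}\}$, the average of $\langle a/\|a\|,g^P_{2,\tau}\rangle$ over every window is below $R/2$.* There are at most $T$ such vectors, and they are independent of the noise $g^P_{2,\cdot}$. The failure probability is at most $T^2e^{-kR^2/(8\sigma^2)}$.

*Event 3: $\langle\Delta/R,g^P_{i,\tau}\rangle$ is below $R/2$ at every instance adjacent to a run, and so is its average over every window.* The failure probability is at most $2ne^{-R^2/(8\sigma^2)}+nTe^{-kR^2/(8\sigma^2)}$.

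Assume all three events. After subtracting $\|\hat\mu\|^2$, the objective is $\|v\|^2-2\langle v,\hat\mu\rangle-64r(v)^2$. A true positive has $\|v\|\ge0.99R$ and $r(v)\le2\gamma$, so its value is at least $0.93R^2$. Writing $V=\|\hat v\|$ and $r=r(\hat v)$, we get
$$V^2+0.02RV-64r^2\ge0.93R^2.$$
Hence $V\ge0.95R$ and $r\le V/7$.

Write $\hat v=a+h$, where $a$ is as in Event 2 and $\|h\|\le\gamma$. Suppose the window selected in bag 2 misses $I_2$. Each of its indices then satisfies $\|g^P_{2,\tau}-a\|\le r+2\gamma$, so
$$\langle a/\|a\|,g^P_{2,\tau}\rangle\ge V-r-3\gamma>R/2.$$
This contradicts Event 2. So that window meets $I_2$, which gives $\|\hat v-\Delta\|\le r+\gamma$. It follows that $V\le1.01R+V/7$, and thus $r\le0.17R$.

Every selected background instance, in any bag, now satisfies $\|g^P_{i,\tau}-\Delta\|\le2r+2\gamma<R/2$. Therefore $\langle\Delta/R,g^P_{i,\tau}\rangle>R/2$. A wrong window either contains an instance adjacent to the run or consists entirely of background. Both cases contradict Event 3. ∎

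## B Proof of Theorem 3.2

### B.1 Preliminaries

Rescale so that $\sigma=1$. The noise matrix of each difference $x^P_{i,\cdot}-x^N_{i,\cdot}$ is then $\sqrt2$-sub-Gaussian. Define
$$\operatorname{mar}(w)=\min_{(i,\tau)\in S_*}\frac{\langle w,\Delta+h_{i,\tau}\rangle}{\|w\|},\qquad\theta_0=\frac{R^2}{R+\sqrt{d/(nk)}}.$$
We call $\operatorname{mar}(w)$ the *margin* of $w$. The following bounds are standard [15].

**Lemma B.1.** *Let $G$ be a 1-sub-Gaussian $p\times q$ matrix and $t\ge1$. Each statement holds with probability at least $1-e^{-t}$.*

*(a) $\|G\|\lesssim\sqrt{p+q+t}$.*

*(b) If $A\in\mathbb R^{p\times q}$ is independent of $G$, then $\|A^\top G\|\lesssim\|A\|\sqrt{q+t}$.*

*(c) If $G$ has independent columns, then $\|GG^\top-\mathbb EGG^\top\|\lesssim\sqrt{q(p+t)}+p+t$.*

*Proof.* For (a), apply the sub-Gaussian tail bound to $u^\top Gv$ over $1/4$-nets of the spheres, of sizes at most $9^p$ and $9^q$. For (b), condition on $A$ and apply (a) to the $\|A\|$-sub-Gaussian matrix $A^\top G$. For (c), apply Bernstein's inequality to $\|G^\top u\|^2$ over the first net. ∎

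### B.2 Main Proof

*Proof of Theorem 3.2.* We first check that, for each half, $w$ or $-w$ has margin $\gtrsim\theta_0$ with probability at least $1-\delta/4$. For Search this is Lemma B.2. For Spectral, apply Lemma B.3 with $t=\log(C'nk/\delta)\lesssim kL$, where $C'$ is a large absolute constant. We have $N\lesssim nT/k$, and $T/(nk)\le kL$ in this branch. Hence
$$\frac{\sqrt{(N+t)(d+t)}}{nk}\lesssim\frac{\sqrt{Nd}+\sqrt{Nt}+\sqrt{dt}+t}{nk}\lesssim E+L+\sqrt{\frac{dL}{nk}}.$$
So (3.2.1) implies the hypothesis of that lemma.

The scan ignores the sign and length of $w$. Thus let $\|w\|=1$ and $\theta=\operatorname{mar}(w)\gtrsim\theta_0$. By (3.2.1), $\theta^2/L$ exceeds any given constant once $C$ is large.

Condition on $w$ and take $i$ in the other half. If $|I_i\setminus J|=j\ge1$, the sub-Gaussian tail bound gives
$$\Pr\big(\langle w,y_i(I_i)-y_i(J)\rangle\le0\big)\le e^{-j\theta^2/8},\qquad\Pr\big(\langle w,y_i(I_i)+y_i(J)\rangle\le0\big)\le e^{-k\theta^2/16}.\tag{B.2.1}$$
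Outside these two events, $I_i$ beats $J$. There are at most two windows for each $j<k$, and at most $T$ in all. So bag $i$ is mislabeled with probability at most
$$2\sum_{j\ge1}e^{-j\theta^2/8}+2Te^{-k\theta^2/16}\le\frac\delta{2n}.$$
A union bound completes the proof. ∎

**Lemma B.2.** *In the cases of Theorem 3.2 that use Search, $\operatorname{mar}(w)\gtrsim\theta_0$ with probability at least $1-\delta/4$.*

*Proof.* Fix a group and a choice of windows. Divided by $bk$, the two sums are
$$A=\alpha\Delta+\bar h+\xi,\qquad A'=\alpha'\Delta+\bar h'+\xi'.$$
Here $\alpha,\alpha'\in[0,1]$ are the fractions of selected instances that are positive, and $\|\bar h\|,\|\bar h'\|\le\gamma$. The vectors $\xi,\xi'$ are independent and $\sqrt{2/(bk)}$-sub-Gaussian.

Put $s=2b\log T+\log(C'n/\delta)\lesssim bkL$. By Lemma B.1(a,b), with probability at least $1-\delta/8$, all groups and all choices satisfy
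$$|\langle A,A'\rangle-\alpha\alpha'R^2|\lesssim\gamma R+R\sqrt{\frac s{bk}}+\frac{\sqrt{s(d+s)}}{bk}\lesssim\gamma R+R\sqrt L+\frac{\sqrt{ds}}{bk}.$$
The last term is $\lesssim\sqrt{dL/(nk)}$ in case (a) and $\lesssim E$ in case (b). So the error is at most $R^2/4$. The true windows score at least $3R^2/4$. The maximizer therefore has $\alpha\alpha'\ge1/2$, and in particular $\alpha,\alpha'\ge1/2$.

Consequently $\bar w=w/(2mk)=\alpha\Delta+\bar h+\xi$ for some new $\alpha\ge1/2$, $\|\bar h\|\le\gamma$ and noise average $\xi$. Take a union bound over the at most $T^{2m}$ choices of windows and the $nk$ vectors $\nu=\Delta+h_{i,\tau}$. With probability at least $1-\delta/8$,
$$\|\xi\|\lesssim\sqrt{d/(nk)}+\sqrt L,\qquad|\langle\xi,\nu\rangle|\lesssim R\sqrt L.$$
Hence $\langle\bar w,\nu\rangle\ge R^2/4$ and $\|\bar w\|\lesssim R+\sqrt{d/(nk)}$. ∎

**Lemma B.3.** *Let $t\ge1$ and put*
$$K=mkR^2,\qquad\Gamma=\sqrt{(N+t)(d+t)},\qquad\eta=\gamma/R+\sqrt{(m+\Gamma)/K}.$$
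*If $\eta\le c$, then with probability at least $1-Cnke^{-t}$ the output of Spectral has margin $\gtrsim\theta_0$, up to sign. If $d\le N$, this margin is at least $(1-C\eta)R$.*

*Proof.* For $j=1,2$ write $Y_j=A_j+\Xi_j$, where $\Xi_j$ is the noise and $A_j=\Delta z_j^\top+H_j$ is deterministic. An entry of $z_j$ is the number of positives in its block, divided by $\sqrt k$. Each run meets at most two blocks, so
$$mk/2\le\|z_j\|^2\le mk,\qquad\|H_j\|\le\gamma\|z_j\|,\qquad\|A_j\|\lesssim\sqrt K.$$

*Case $d>N$.* Here $N+t\le\Gamma$. Since $\Xi_1$ and $\Xi_2$ are independent, Lemma B.1(a,b) gives
$$\|Y_1^\top Y_2-R^2z_1z_2^\top\|\lesssim\frac\gamma RK+\sqrt{K(N+t)}+\Gamma\lesssim\eta K.$$
A top singular pair $(u,u')$ thus satisfies $R^2\langle u,z_1\rangle\langle u',z_2\rangle\ge R^2\|z_1\|\|z_2\|-C\eta K$. After a change of sign, $\langle u,z_1\rangle\ge0.9\|z_1\|$.

For all $nk$ vectors $\nu=\Delta+h_{i,\tau}$, Lemma B.1(a) gives $\|\Xi_1^\top\nu\|\lesssim R\sqrt{N+t}\le\eta R\sqrt K$. Therefore
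$$\langle w,\nu\rangle=\langle u,z_1\rangle\langle\Delta,\nu\rangle+\langle H_1u,\nu\rangle+\langle u,\Xi_1^\top\nu\rangle\gtrsim R\sqrt K.$$
Also $\|w\|\le\|Y_1\|\lesssim\sqrt K+\sqrt d$. The ratio is $\gtrsim\theta_0$.

*Case $d\le N$.* Here $d+t\le\Gamma$. The matrix $A_1$ is supported on the at most $2m$ columns whose blocks meet a run. Restricted to those columns, $\Xi_1$ and $Y_0$ have norm $\lesssim\sqrt{d+m+t}$. On the remaining columns, the two matrices have the same law and each has independent columns. Lemma B.1(c) applies to both, and their expectations cancel. Thus
$$\big\|Y_1Y_1^\top-Y_0Y_0^\top-\|z_1\|^2\Delta\Delta^\top\big\|\lesssim\frac\gamma RK+\sqrt{K(d+m+t)}+m+\Gamma\lesssim\eta K.$$
Comparing the quadratic form at $w$ and at $\Delta/R$ gives $|\langle w,\Delta\rangle|\ge(1-C\eta)R$. The perturbations lower the margin by at most $\gamma\le\eta R$. ∎

## C Proof of Theorem 3.3

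### C.1 Preliminaries

Write $u=\log n$, $v=\log T$ and $B=MR^2$. Since $\Phi(B)=\int_0^Bt/(d+t)\,dt$, the function $\Phi$ is increasing and convex, with $\Phi(0)=0$ and
$$\frac{B^2}{2(B+d)}\le\Phi(B)\le\frac{B^2}{B+d},\qquad\Phi(aB)\le a^2\Phi(B)\quad(a\ge1).\tag{C.1.1}$$
Also $B^2/(B+d)=M\lambda$ and $nk/2\le M\le nk$.

Let $X$ be the $d\times2nT$ data matrix and $G$ its noise. For a configuration $S$, let
$$c_S=M^{-1/2}\Big(\mathbf 1_S-\frac k{2T}\mathbf 1\Big),\qquad c_*=c_{S_*}.$$
These are unit vectors orthogonal to $\mathbf 1$, and
$$\langle c_S,c_*\rangle=1-\frac{|S_*\setminus S|}M,\qquad Xc_S=\sqrt M\langle c_S,c_*\rangle\Delta+Gc_S.\tag{C.1.2}$$

### C.2 Main Proof

*Proof of Theorem 3.3(a).* The hypotheses are monotone in $R$, so let $\|\Delta\|=R$. Removing a pair of bags changes $\lambda$, $\Lambda$ and $\Phi(B)$ by factors $1+o(1)$. We keep the same notation for the reduced sample.

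Fix $i$. By Lemma C.1 or C.2, $|S_*\setminus\hat S|=o(nk)$ with probability $1-o(1/n)$. Hence $\|c_{\hat S}-c_*\|=o(1)$. By Lemma B.1(a) and a union bound, with probability $1-O(T^{-n})$ every $S$ satisfies
$$\|G(c_S-c_*)\|\lesssim\|c_S-c_*\|\sqrt{d+nv},\qquad|\langle\Delta/R,G(c_S-c_*)\rangle|\lesssim\|c_S-c_*\|\sqrt{nv}.$$
We have $B\ge M\lambda\gtrsim n\Psi\ge nv$. Gaussian concentration gives, with probability $1-o(1/n)$,
$$\|Xc_*\|^2=(1+o(1))(B+d),\qquad\langle Xc_*,\Delta/R\rangle=(1+o(1))\sqrt B.$$
The vector $w$ is a positive multiple of $Xc_{\hat S}$. By (C.1.2), $\theta=\langle w,\Delta\rangle/\|w\|$ equals $(1+o(1))\sqrt\lambda$. In particular $\theta^2\ge(1+\varepsilon/2)\Lambda$.

Condition on $w$, which is independent of bag $i$. A wrong window that meets $I_i$ wins with probability at most $2\sum_{j\ge1}e^{-j\theta^2/4}=o(1/n)$.

A window $J$ disjoint from $I_i$ can win only if $Z_J\ge\sqrt k\theta+Z_0$. Here $Z_J$ and $Z_0$ are the standardized projected noise sums on $J$ and $I_i$, and $Z_0$ is independent of the family $(Z_J)$. Following [14], use $\min(1,x)\le x^\rho$ for $0<\rho\le1$. With $s=\sqrt k\theta/(1+\rho)$, the probability that some such window wins is at most
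$$\mathbb E\Big(Te^{s^2/2-s(\sqrt k\theta+Z_0)}\Big)^\rho=\exp\Big(\rho v-\frac{\rho k\theta^2}{2(1+\rho)}\Big).$$
Take $\rho=\min\{1,\sqrt{u/v}\}$, for which $\Psi=2(1+\rho)(u/\rho+v)$. The bound is then at most $n^{-1-\varepsilon/2}$. Summing over $i$ proves (a). ∎

*Proof of Theorem 3.3(b).* We may pass to subsequences. Draw $S_*$ uniformly and set $\mu^-=-k\Delta/(2T)$, so that $X=\sqrt M\Delta c_*^\top+G$.

*Case $\lambda\le(1-\varepsilon)\Lambda$.* Increase $R$ until equality holds, and draw $\Delta$ uniformly from the sphere of radius $R$. The likelihood of $S$ is proportional to $\mathbb E_\Delta\exp(\sqrt M\langle\Delta,Xc_S\rangle)$, which increases strictly with $\|Xc_S\|$. The Bayes rule therefore maximizes $\|Xc_S\|$. We show that it fails with probability tending to one, for any fixed $S_*$ and $\Delta$.

Let $W=Xc_*$. We can write $X=Wc_*^\top+G'(I-c_*c_*^\top)$, where $G'$ is a standard Gaussian matrix independent of $W$. The vector $\zeta=G'^\top W/\|W\|$ is standard Gaussian. Write $\zeta(S)$ for the sum of its entries on $S$.

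By Lemma C.3 there is a fixed $\eta>0$ such that, with probability tending to one, we can choose $S$ as a function of $\zeta$ with
$$1\le j=|S_*\setminus S|\le k,\qquad\zeta(S)-\zeta(S_*)\ge(1+\eta)j\sqrt\lambda.$$
Put $\alpha=1-j/M=1-o(1)$. Then
$$\xi:=\langle\zeta,c_S-\alpha c_*\rangle\ge\frac jM\Big((1+\eta)\sqrt{M\lambda}+\langle\zeta,c_*\rangle\Big),$$
and $\langle\zeta,c_*\rangle$ is standard normal. Splitting $Xc_S$ along $W$ and its orthogonal complement gives
$$\|Xc_S\|^2=(\alpha\|W\|+\xi)^2+(1-\alpha^2)Q,$$
where $Q\sim\chi^2_{d-1}$ given $(W,\zeta)$.

Since $M\lambda\to\infty$, we have $\sqrt{B+d}=o(B)$. Hence $\|W\|^2-Q=(1+o_P(1))B$ and $\|W\|\sqrt{M\lambda}=(1+o_P(1))B$. Using $1-\alpha^2\le2j/M$,
$$\|Xc_S\|^2-\|W\|^2\ge2\alpha\|W\|\xi-(1-\alpha^2)(\|W\|^2-Q)\ge\frac{2jB}M\big(\eta-o_P(1)\big).$$
So the Bayes rule prefers $S$ to $S_*$.

*Case $\Phi(B)\le(2-\varepsilon)nv$.* By the first case we may assume $\lambda\ge\Lambda/2$. Then (C.1.1) gives $v\gtrsim ku$. So the logarithm of the number of configurations is $n\log(T-k+1)=(1-o(1))nv$.

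If $d\to\infty$, draw $\Delta\sim\mathcal N(0,(1+\eta)R^2I/d)$ for a small fixed $\eta>0$. Then $\|\Delta\|\ge R$ with probability tending to one. Given $S_*$, the Kullback–Leibler divergence of $X$ from pure noise is $\Phi((1+\eta)B)/2\le(1+\eta)^2\Phi(B)/2$. If $d$ is bounded, fix $\Delta$ with norm $R$. The divergence is then $B/2=(1+o(1))\Phi(B)/2$.

In both cases the mutual information between $S_*$ and $X$ is at most $(1-\varepsilon/4)nv$. Fano's inequality bounds the error below by $\varepsilon/4-o(1)$. ∎

**Lemma C.1.** *Under the two conditions of Theorem 3.3(a), the exhaustive estimate satisfies $|S_*\setminus\hat S|=o(nk)$ with probability $1-o(1/n)$.*

*Proof.* Put $b=nkR^2\ge B$, $\phi=\Phi(b)$ and $p=k/T$. Then $\phi\ge(2+\varepsilon)nv$ and $\phi\gtrsim nku$.

For a configuration $S$, let $A=S\cap S_*$, $\alpha=|A|/(nk)$ and $\beta=1-\alpha$. In each bag, $A$ is empty or is a prefix or suffix of the run. So there are at most $(2k)^n$ sets $A$. A nonempty intersection determines the window, so each $A$ arises from at most $T^{\beta n}$ configurations.

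Write
$$(nk)^{-1/2}\sum_{(i,\tau)\in S}(x^P_{i,\tau}-\hat\mu)=U_A+\sqrt\beta Z_S,$$
where $\sqrt\beta Z_S$ collects the noise on $S\setminus S_*$. The vector $Z_S$ is standard Gaussian and independent of the whole family $(U_A)$. Also $U_A\sim\mathcal N(\alpha\sqrt{nk}\Delta,(\alpha+p)I)$.

Gaussian and chi-squared tail bounds show that $\|U_A\|^2$ is within $C(\sqrt{(b+d)t}+t)$ of its mean, except with probability $Ce^{-t}$. Take $t=\sqrt{nk\phi}$, so that $nk\ll t\ll\phi$. By (C.1.1), with probability $1-o(1/n)$,
$$\|U_A\|^2=\alpha^2b+(\alpha+p)d+o(b)\quad\text{uniformly in }A.\tag{C.2.1}$$

Condition on a family $(U_A)$ satisfying (C.2.1). For $0<s<1$, Chernoff's bound shows that $S$ scores at least as well as $S_*$ with probability at most $e^{-F(s)/2}$, where
$$F(s)=s\|U_{S_*}\|^2+d\log(1-s\beta)-\frac{s\|U_A\|^2}{1-s\beta}.$$
Fix a small $\eta>0$. Take $s=\kappa s_0$, with $s_0=b/(b+d)$ and $\kappa=(1-\eta)/(1+4p)$. Since $1-s\beta\ge\eta$ and $s_0b\le2\phi$, substituting (C.2.1) gives
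$$F(s)=F_0(s)-\frac{pds^2\beta}{1-s\beta}+o(\phi),\qquad F_0(s)=s(b+d)+d\log(1-s\beta)-\frac{s\alpha(\alpha b+d)}{1-s\beta}.$$

The function $F_0$ is concave and vanishes at zero. Since $1-s_0\beta=(\alpha b+d)/(b+d)$, convexity of $\Phi$ gives
$$F_0(s_0)=\Phi(b)-\Phi(\alpha b)\ge\beta\phi.$$
Thus $F_0(s)\ge\kappa\beta\phi$. Moreover $ds^2/(1-s\beta)\le\kappa^2b^2/(b+d)\le2\kappa^2\phi$. Therefore
$$F(s)\ge\kappa(1-2p\kappa)\beta\phi-o(\phi)\ge\frac{(1-\eta)\beta\phi}{(1+4p)^2}-o(\phi).$$

Fix $\beta_0>0$. The probability that some $S$ with $\beta\ge\beta_0$ wins is at most
$$(2k)^n\max_{\beta_0\le\beta\le1}\exp\Big(\beta\Big[nv-\frac{(1-\eta)\phi}{2(1+4p)^2}\Big]+o(\phi)\Big).$$
If $p\le\eta$ and $\eta$ is small in terms of $\varepsilon$, the bracket is at most $-c_\varepsilon\phi$ for some $c_\varepsilon>0$. If $p>\eta$, then $nv\le n\log(k/\eta)=o(\phi)$, and the same holds. Since $n\log(2k)=o(\phi)$, the probability is $o(1/n)$. Now let $\beta_0$ tend to zero slowly. ∎

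**Lemma C.2.** *If $\lambda\ge(1+\varepsilon)\Lambda$ and $(d+\log(nk))T=o(nk^3R^4)$, then Algorithm 2 with Spectral mislabels $o(n)$ bags with probability $1-o(1/n)$.*

*Proof.* Apply Lemma B.3 with $t=3\log(nk)$. The hypothesis gives $N(d+t)=o(K^2)$. Also $K\gtrsim nku$ and $K^2\gtrsim nkd\lambda$, so $t(d+t)=o(K^2)$ and $m=o(K)$. Thus $\eta=o(1)$ in that lemma. The margin $\theta$ satisfies $\theta^2\gtrsim\lambda\to\infty$, and $\theta\ge(1-o(1))R$ if $d\le N$.

We claim that $k\theta^2\ge5\log(T/k)$ for large $n$.

- If $d>N$, then $k\theta^2\gtrsim\min\{K,K^2/d\}/n\gg N/n\asymp T/k$.
- If $d\le N$ and $T/k\ge n^2$, then $k\theta^2\asymp K/n\gg\sqrt N/n\gtrsim(T/k)^{1/4}$.
- Otherwise $k\theta^2\ge\Psi\ge2(\sqrt u+\sqrt v)^2\ge2(1+2^{-1/2})^2\log(T/k)$.

This proves the claim. Since $k\theta^2\gg\log k$, we obtain $k\theta^2\ge4.5v$.

Normalize $w$ and consider a bag in the other half. By (B.2.1), a wrong window meeting its run wins with probability $o(1)$. The run scores above $0.98k\theta$ with probability $1-o(1)$. Some disjoint window reaches that absolute score with probability at most $2Te^{-0.24k\theta^2}=o(1)$. Given $w$, the errors in different bags are independent, so Hoeffding's inequality finishes the proof. ∎

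**Lemma C.3.** *Let $\zeta$ be standard Gaussian and fix $\eta\in(0,1/2)$. With probability tending to one, some $S$ differing from $S_*$ in exactly one bag satisfies $\zeta(S)-\zeta(S_*)\ge(1-2\eta)|S_*\setminus S|\sqrt\Lambda$.*

*Proof.* Pass to a subsequence on which $\Lambda/(4u)$ converges in $[1,\infty]$. If the limit is 1, consider one shift by a single position in each bag. This gives $n$ independent $\mathcal N(0,2)$ differences, whose maximum is $(1+o_P(1))\sqrt{4u}$.

Otherwise $\Lambda=\Psi/k$, and $\Psi\le4(u+v)$ shows that $v/(ku)$ is bounded away from zero. Each bag then has at least $T/k-3=e^{(1-o(1))v}$ disjoint windows that avoid its run.

Put $y=(1-\eta)\min\{u,(u+v)/2\}$. The number of bags whose run has $\zeta$-sum at most $-\sqrt{2ky}$ is binomial with mean $e^{u-y-o(u)}\to\infty$. The background windows of these bags are independent of this selection. The largest of their sums is therefore at least $(1-o_P(1))\sqrt{2k(u+v-y)}$. Moving the corresponding run to that window changes $k$ instances, and
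$$\sqrt{2ky}+\sqrt{2k(u+v-y)}\ge(1-\eta)\sqrt{k\Psi}=(1-\eta)k\sqrt\Lambda.\qquad∎$$

## D Proofs for Section 4

### D.1 Proof of Theorem 4.1

*Part (a).* Let $\mu^-=0$, $h=0$ and $\|\Delta\|=R$, and put $p=e^{-R^2}/4$. Use the background law
$$\mathcal D=p\,\delta_\Delta+p\,\delta_{-\Delta}+(1-2p)\,\mathcal N\Big(0,\frac{I-2p\Delta\Delta^\top}{1-2p}\Big),$$
where $\delta_a$ is a point mass. This law is symmetric and isotropic. Its Gaussian component has covariance at most $2I$. For unit vectors $a$ we get $\mathbb Ee^{\langle a,g\rangle^2/8}\le\frac12+\sqrt2<2$. So $\mathcal D$ is $\sigma_0$-sub-Gaussian for an absolute constant $\sigma_0$. By scaling, it suffices to treat $\sigma=\sigma_0$.

Draw the runs uniformly. In each bag, the posterior is uniform on the windows whose instances all equal $\Delta$. Hence the probability that some bag has two such windows is at most $2\delta$.

Looking at one neighbor of each run gives $1-(1-p)^n\le2\delta$, and thus $np\le4\delta$. Therefore
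$$R^2\ge\log\frac n{16\delta}\ge\frac12\log\frac n\delta\ge\log16.$$
If $T\ge4k$, the first bag has at least $T/(4k)$ disjoint background windows. The same argument gives $Tp^k/(4k)\le1$, an inequality that is trivial when $T<4k$. Hence
$$\frac{\log T}k\le R^2+\log4+\frac{\log(4k)}k\le2R^2,$$
and so $L\le4R^2$.

Finally, suppose $R\le\gamma$. Take $h=-\Delta$ on the runs and the background law $\frac12\delta_0+\frac12\mathcal N(0,2I)$. The same posterior argument gives error at least $1/4$. So $R>\gamma$.

*Part (b).* Let $\sigma=1$. Again $R>\gamma$, since otherwise $h=-\Delta$ erases the signal. Now let $h=0$ and $a=R/\sqrt d$, and draw $\Delta$ uniformly from $\{\pm a\}^d$. Let $P_S$ be the resulting law of the data under configuration $S$.

The $d$ coordinates are independent under $P_S$. Relative to pure noise, each has density $e^{-a^2nk/2}\cosh(a\sum_Sx)$. Let $f(t)=\mathbb E\log\cosh(t+a\sqrt{nk}Z)$ with $Z\sim\mathcal N(0,1)$. Since $\tanh$ is odd, bounded by 1 and 1-Lipschitz, $f'(t)\le\min\{1,t\}$ for $t\ge0$. So if $|S'\setminus S|=j$,
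$$\mathrm{KL}(P_{S'}\|P_S)=d\big[f(a^2nk)-f(a^2(nk-j))\big]\le j\lambda_0,\qquad\lambda_0=\min\Big\{R^2,\frac{nkR^4}d\Big\}.$$

Fix $S$ and any $r$ alternatives $S'$ with $|S'\setminus S|\le j$. One of them has $P_S(\hat S=S')\le\delta/r$, while $P_{S'}(\hat S=S')\ge1-\delta$. Data processing yields
$$j\lambda_0\ge(1-\delta)\log(r/\delta)-\log2\ge\tfrac12\log(r/\delta).$$
Shifting one run by one position gives $r=n$ and $j=1$. Moving the first run anywhere gives $r=T-k$ and $j=k$. Since $T\le(k+1)(T-k)$, we conclude that $L\le4\lambda_0+\log2\le5\lambda_0$. Thus $R^2\ge L/5$ and $R^4\ge dL/(5nk)$. ∎

### D.2 Proof of Theorem 4.2

We use Theorem 2.2 and Fact 1.1 of [13]. Let $Y=\Theta+Z$, where $Z$ is standard Gaussian and independent of the bounded pair $(\Theta,z)$. Then every polynomial $f$ of degree at most $D$ satisfies
$$\mathbb E(f(Y)-z)^2\ge\mathbb Ez^2-\sum_{|\alpha|\le D}\frac{\kappa_\alpha^2}{\alpha!}.\tag{D.2.1}$$
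Here $\kappa_\alpha$ is the joint cumulant of $z$ and the entries of $\Theta$ listed in the multiset $\alpha$.

Let $Y$ consist of the sums over the first $q$ blocks of each positive bag, divided by $\sqrt k$. The orthogonal components of the data are independent noise. Averaging $f$ over them increases neither its degree nor its error. The signal is
$$\Theta_{j,i,b}=a\,s_jz_{i,b},\qquad a^2=kR^2/d,$$
where the $s_j$ are independent signs and $z_{i,b}$ indicates that run $i$ is block $b$. Thus $z=z_{1,1}$ and $\kappa_\emptyset=1/q$.

Let $|\alpha|=\ell\ge1$. Suppose $\alpha$ involves $r$ coordinates, $u$ bags and $v\ge u$ bag-block pairs, where bag 1 and the pair $(1,1)$ are always counted. If $\kappa_\alpha\ne0$, two constraints hold.

- Each coordinate appears an even number of times, by the symmetry $s_j\mapsto-s_j$. So $r\le\ell/2$.
- The multigraph joining coordinates to bags is connected, because a cumulant vanishes when its arguments split into independent families. So $u-1\le\ell-r$.

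Expand $\kappa_\alpha$ over set partitions $\pi$ of its $\ell+1$ arguments. Each product of moments is at most $a^\ell q^{-v}$ in absolute value, since distinct blocks of one bag are mutually exclusive and different bags are independent. The absolute coefficients sum to $\sum_\pi(|\pi|-1)!\le(\ell+1)^\ell$. Hence $|\kappa_\alpha|\le(\ell+1)^\ell a^\ell q^{-v}$.

List $\alpha$ as a sequence. At each position, record whether the coordinate, the bag and the pair are new, or which earlier one they repeat, counting $(1,1)$ as earlier. There are at most $(\ell+1)^{3\ell}$ such patterns. Each has at most $d^rn^{u-1}q^{v-1}$ realizations.

Put $\omega=\max\{1,n/q\}\le d$. The two constraints give
$$d^rn^{u-1}q^{v-1}q^{-2v}\le q^{-2}d^r\omega^{\ell-r}\le q^{-2}(d\omega)^{\ell/2}.$$
So the multisets of size $\ell$ contribute at most $q^{-2}\big[(D+1)^5a^2\sqrt{d\omega}\big]^\ell\le q^{-2}\varepsilon^\ell$. Only $\ell\ge2$ contributes. By (D.2.1),
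$$\mathbb E(f-z)^2\ge\operatorname{Var}(z)-2\varepsilon^2q^{-2}.$$
Finally, $\operatorname{Var}(z)=(q-1)/q^2\ge q^{-2}$. ∎

### D.3 Proof of Proposition 4.3

Draw all noise vectors independently and uniformly from $[-\sqrt3,\sqrt3]^2$. This law is isotropic, and its vectors have norm at most $\gamma=\sqrt6$. Take
$$\mu^-=(t,0),\qquad\mu^+=(t+t^{3/4},0).$$
Fix $n\ge2C_\psi^2T/k^2$. Then (1.1) holds for all large $t$, because $\|\Delta\|^2=t^{3/2}$ and $\|\mu^+\|+\|\mu^-\|\le3t$.

Least squares scores do not change when the first coordinate is divided by $t$. After this rescaling, each instance converges to $(1,g_2)$ as $t\to\infty$, where $g_2$ is its second noise coordinate. The limiting data do not depend on $S_*$.

The iteration can meet only finitely many regression problems, one for each possible selection. For the limiting data, each almost surely has a unique solution with nonzero slope. Indeed, the slope is a positive multiple of the difference between the means of $g_2$ in the two labeled classes. Distinct windows also have distinct sums almost surely. By continuity, for all large $t$ every selection agrees with the one made on the limiting data.

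As $t\to\infty$, the success probabilities for the different choices of $S_*$ therefore converge to numbers that sum to one. There are at least $2^n$ choices. So for some $S_*$ and all large $t$, the success probability is at most $2^{1-n}$. By averaging, the same holds for some fixed value of the vectors that [1] allows to be arbitrary. ∎

The proof in [1] uses the inequality $s_{\min}([\mu^+\ \mu^-])^2\ge\|\Delta\|^2/2$ after its equations (A.2.5) and (A.2.17). That inequality is false for distinct collinear means, such as those above.
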